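# Nearly Optimal Complexity of a Proximal Stochastic Gradient Algorithm with Multilevel Adaptive Sampling for Tame Non-convex and Non-smooth Composite Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many stochastic gradients are needed to find an $\varepsilon$-critical point of $f+h$, where $f$ is smooth and both terms may be non-convex? The known bounds are of order $\varepsilon^{-4}$ under bounded variance, and $\varepsilon^{-3}$ with variance reduction under mean-square smoothness. We prove that $\varepsilon^{-2-o(1)}$ stochastic gradients of bounded variance suffice for every semialgebraic objective, and more generally for every objective definable in a polynomially bounded o-minimal structure. The exponent $2$ is optimal, and it depends neither on the dimension nor on the Kurdyka-Łojasiewicz (KL) exponent. The algorithm is a proximal stochastic gradient method with a constant step size, nested quadratic anchors, and a sampling size that moves up and down with the observed displacement. The main tool is a descent inequality in which the gradient errors of $n$ iterations cost only a power of $\log n$ times the squared error of one iteration. Under a global KL inequality with unknown exponent $\theta\in(0,1)$, we also obtain the nearly optimal complexity $\varepsilon^{-2(1-\theta)-o(1)}$ for the objective gap.

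**Keywords.** Adaptive sampling; Kurdyka-Łojasiewicz property; Lipschitz stratification; Non-convex and non-smooth; Oracle complexity; Proximal stochastic gradient.

## 1. Introduction

We consider the composite problem

$$\min_{x\in\mathbb R^d}F(x):=f(x)+h(x),\qquad f(x)=\mathbb E_\zeta[f_\zeta(x)],\tag{1.1}$$

which includes finite sums $f=\frac1N\sum_{i=1}^Nf_i$.

**Assumption 1.1.** Problem (1.1) has the following properties.

- (A.1) $f$ has an $L$-Lipschitz continuous gradient.
- (A.2) $h:\mathbb R^d\to(-\infty,+\infty]$ is proper and lower semicontinuous, and $F$ is bounded from below.
- (A.3) At any $x$ we can draw independent stochastic gradients with $\mathbb E[\nabla f_\zeta(x)]=\nabla f(x)$ and $\mathbb E\|\nabla f_\zeta(x)-\nabla f(x)\|^2\le\sigma^2$.
- (A.4) $F$ is *tame*, by which we mean definable in a polynomially bounded o-minimal structure.

All semialgebraic objectives satisfy (A.4). Examples are piecewise polynomial losses combined with $l_0$, $l_{1/2}$, SCAD, MCP, or rank and sparsity constraints. Condition (A.4) also holds when $f$ is real analytic and $h$ is semialgebraic with a bounded domain. Neither tameness nor a Lipschitz gradient is required of the individual functions $f_\zeta$.

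A point is *$\varepsilon$-critical* if $\operatorname{dist}(0,\partial F(x))\le\varepsilon$. Estimating a single gradient to accuracy $\varepsilon$ takes about $\sigma^2/\varepsilon^2$ samples. The usual complexity bound multiplies this number by the $L\Delta/\varepsilon^2$ iterations of the exact method, where $\Delta:=F(x^0)-\inf F$ is the initial gap. We show that on tame problems the product can be replaced by the sum, up to a subpolynomial factor.

**Literature review and motivation.** Adaptive sampling was developed for smooth problems through the norm test [2] and the inner product test [3], and was extended to convex composite problems in [4]. A recent rule based on past observations is analyzed in [5]. Zhang and Li [1] treated the case where $f$ and $h$ are both non-convex, with the aim of competing with variance reduction while avoiding full gradients and tables of past gradients. Their complexity is $\mathcal O(\varepsilon^{-4-\kappa})$ for any $\kappa>0$. For semialgebraic objectives they give a better complexity only when the KL exponent satisfies $\theta\in[\frac12,1)$.

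Xu, Jin and Yang [6] obtained $\mathcal O(\varepsilon^{-4})$ for non-convex $h$, and $\mathcal O(\varepsilon^{-3})$ with recursive variance reduction. Both rates are optimal for general smooth functions when the dimension may grow with $1/\varepsilon$ [7]. Under a global KL inequality, the known bound for stochastic gradient descent is polynomially worse than that for variance reduction as soon as $\theta<\frac12$ [8]; see [9] for lower bounds under such inequalities. Nearly $\varepsilon^{-2}$ complexity is known for convex problems, through the recursive regularization of Allen-Zhu [10] and Foster et al. [11]. We borrow their nested quadratic terms. Anchors are also used, for a different purpose, in [12].

These results leave open what the semialgebraic hypothesis of [1] is worth in terms of samples. To answer this question we replace the KL inequality by Lipschitz stratifications. Lai and Song [13] brought these into optimization to prove convergence of subgradient sequences. Chzhen and Schechtman [14] then used them to derive subgradient rates, with exponents that deteriorate with the number of dimensions present in the stratification. To our knowledge, no bound with exponent below $4$ was known under (A.1)–(A.4).

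**Table 1.** Numbers of stochastic gradients. "MSS" stands for mean-square smoothness. The entries in the last column rest on different forms of the KL inequality; ours is (4.12).

| Method | Additional assumption | $\varepsilon$-critical point | Objective gap $\varepsilon$ (KL exponent $\theta$) |
|---|---|---|---|
| Prox-ASSG [1] | none | $\mathcal O(\varepsilon^{-4-\kappa})$ | $\mathcal O(\varepsilon^{-1})$, $\theta\in[\frac12,1)$ |
| Mini-batch [6] | none | $\mathcal O(\varepsilon^{-4})$ | – |
| Variance reduction [6] | MSS | $\mathcal O(\varepsilon^{-3})$ | – |
| SGD [8] | $h=0$ | – | $\mathcal O(\varepsilon^{-(3-4\theta)})$, $\theta\le\frac12$ |
| Variance reduction [8] | $h=0$, MSS | – | $\mathcal O(\varepsilon^{-2(1-\theta)})$, $\theta\le\frac12$ |
| Recursive regularization [10, 11] | convexity | $\tilde{\mathcal O}(\varepsilon^{-2})$ | – |
| This paper | tameness | $\varepsilon^{-2-o(1)}$ | $\varepsilon^{-2(1-\theta)-o(1)}$, $\theta\in(0,1)$ |

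**Contributions.**

- We give an algorithm that, with probability at least $1-\delta$, outputs an $\varepsilon$-critical point after at most
$$\Big(T+\frac{\sigma^2}{\varepsilon^2}\Big)\,e^{C\sqrt{\log T}}\,\log\frac2\delta,\qquad T:=2+\frac{L\Delta}{\varepsilon^2},\tag{1.2}$$
stochastic gradients (Theorem 4.3). For semialgebraic $F$, the constant $C$ depends only on $d$ and on the number and degrees of the polynomials describing $F$. The algorithm does not use $C$, $\Delta$ or values of $f$, and its iterates are not assumed to be bounded.
- We prove that gradient errors do not accumulate in the values of a tame function (Theorem 4.1). We also prove that a long run inside a ball must approach one of boundedly many values (Theorem 4.2). Both statements are deterministic.
- We derive the complexity for every KL exponent $\theta\in(0,1)$ (Corollary 4.2), and show that both exponents in the last row of Table 1 are optimal (Proposition 4.1).

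## 2. Notations and preliminaries

### 2.1. Notations

The norm is Euclidean and balls are closed. We write $\hat\partial$ and $\partial$ for the Fréchet and limiting subdifferentials, so that $\hat\partial F\subset\partial F$. The proximal mapping is
$$\operatorname{prox}_{\alpha h}(x)=\operatorname{argmin}_z\Big\{h(z)+\tfrac1{2\alpha}\|z-x\|^2\Big\},$$
and any measurable selection may be used. We set $\dim\emptyset=-1$ and $\operatorname{dist}(z,\emptyset)=\infty$.

A *window* is an integer interval $J=[a,b]$ with $a<b$. Its length is $|J|=b-a$.

### 2.2. Preliminaries

Fix a polynomially bounded o-minimal structure on the real field. A reader interested only in semialgebraic problems may read "definable" as "semialgebraic". A *definable family* consists of the fibers $Y_a$ of one definable set. A family of functions is definable if the family of their epigraphs is.

We use the following standard facts [15, Chapters 3–5].

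- First-order constructions preserve definability.
- The finite members of a definable family have bounded cardinality.
- A nonempty definable set $Y$ satisfies $\dim(\overline Y\setminus Y)<\dim Y$.
- Any $k\ge2$ members of a definable family generate at most $k^C$ Boolean atoms, where $C$ depends only on the family. This is the Vapnik-Chervonenkis (VC) property.

**Lemma 2.1** (Kurdyka and Parusiński [16]). *For a definable family $\{Y_a\}$ there are a constant $C$ and finitely many definable families that partition each $Y_a$ into* pieces *with the following property. Any two points $z,z'$ of a piece are joined, within that piece, by an arc of length at most $C\|z-z'\|$.*

**Lemma 2.2** ([17, 18]). *Let $\{X_a\}$ be a definable family of closed subsets of $\mathbb R^n$, each having an isolated point. There are a constant $C$ and definable families of closed sets $\emptyset=X_a^{-1}\subset X^0_a\subset\dots\subset X_a^n=X_a$ such that:*

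*i. Each stratum $X_a^j\setminus X_a^{j-1}$ is empty or a $C^1$ manifold of dimension $j$.*

*ii. If $j\ge1$ and $u$ is tangent to $X_a^j\setminus X_a^{j-1}$ at $z$, then there is a vector field on $X_a$, tangent to all strata, that equals $u$ at $z$ and has Lipschitz constant $C\|u\|/\operatorname{dist}(z,X_a^{j-1})$.*

Lemma 2.2 combines the uniform Lipschitz stratifications of Halupczok and Yin with the extension argument of Mostowski and Parusiński. The independence of $C$ from $a$ is essential here, so we verify it in Appendix 6.1.

## 3. Algorithm

Dividing $f,h,\sigma,\varepsilon$ by $L$ leaves (1.2) unchanged. We therefore describe and analyze the algorithm with $L=1$.

Let $q$ be a convex quadratic with Hessian $\mu I$, where $0\le\mu\le1$. A *phase* with length $n$ and tolerance $\tau$ consists of the steps

$$x_{k+1}\in\operatorname{prox}_{h/4}\Big(x_k-\tfrac14\big(g_k+\nabla q(x_k)\big)\Big),\qquad0\le k<n.\tag{3.1}$$

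These steps are well defined by (A.1) and (A.2). The estimates $g_k$ are built in Subsection 3.1 so that, with high probability,

$$\Big\|\sum_{k=a}^{b-1}\big(g_k-\nabla f(x_k)\big)\Big\|\le\tau\sqrt{b-a}\qquad(0\le a<b\le n).\tag{3.2}$$

Put $G=\varepsilon/9$, and for $j\ge0$ define

$$t_j=2^{j(j+2)},\qquad r_j=2^{j(j+1)}G,\qquad D_j=r_j^2/t_j=2^{j^2}G^2 .$$

Phases are numbered $i=1,2,\dots$ in order of execution. A phase at level $0$ has $n=1$ and $\tau=G/2$. If phase $i$ is run at level $j\ge1$, its parameters are

$$Q=2^ji,\qquad\tau^2=D_{j-1}/Q,\qquad n=Qr_j^2/D_{j-1}=Q\,2^{j^2+4j-1}.\tag{3.3}$$

**Algorithm 1** (Multilevel adaptive sampling)

> **Input:** $x^0\in\operatorname{dom}h$, $\sigma$, $\varepsilon>0$ and $\delta\in(0,1)$.
>
> **for** $j=1,2,\dots$ **do** call Level$(j,x^0,0)$.
>
> **Procedure** Level$(0,x,q)$
> 1. Run a level-$0$ phase from $x$ with the quadratic $q$, obtaining $x^+$.
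> 2. If $\|x^+-x\|\le G$, **stop the algorithm and output** $x^+$. Otherwise return $x^+$.
>
> **Procedure** Level$(j,x,q)$, for $j\ge1$
> 1. Set $\bar x=x$, $B=B(\bar x,r_j)$ and $\tilde q=q+\frac1{2t_j}\|\cdot-\bar x\|^2$.
> 2. While $x\in B$, perform the following *round*.
>    - Run a level-$j$ phase from $x$ with the quadratic $\tilde q$, interrupting it at the first iterate outside $B$. Let $x$ be its last iterate.
>    - If $x\in B$, replace $x$ by Level$(j-1,x,\tilde q)$.
> 3. Return $x$.

Since $\sum_{j\ge1}1/t_j<1$, every quadratic that occurs is allowed in (3.1).

### 3.1. Choice of the sampling size

**Lemma 3.1.** *Let $\delta'\in(0,\frac12]$. Under (A.3), one can compute $g_0,\dots,g_{n-1}$ so that (3.2) holds with probability at least $1-\delta'$, using*
$$\mathcal O\big((1+\sigma^2/\tau^2)\log(4n/\delta')\big)$$
*samples per step, with an absolute constant. If $\|\nabla f_\zeta-\nabla f\|\le\sigma$ almost surely, then $g_k$ can be the ordinary mini-batch average.*

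The construction and proof are in Appendix 6.2. Phase $i$ uses $\delta'=\delta/(2i^2)$. Hence, with probability at least $1-\delta$, condition (3.2) holds in all phases.

**Remark 3.1.**

i. The test $x\in B$ compares displacement with noise over a whole phase, whereas the test in [1] does so over one step. Leaving the ball moves the algorithm to a higher level, where fewer samples are drawn per step. Staying inside moves it to a lower level.

ii. By (3.3), $n/\tau^2=Q^22^{6j-2}/G^2$, so the large factor $2^{j^2}$ cancels. A long phase with small batches thus costs about as many samples as one accurate gradient.

iii. The usual one-step estimate allows the objective to rise by $n\tau^2/2=r_j^2/2$ during a phase. This far exceeds the progress, of order $D_{j-1}$, made by the level below. Theorem 4.1 removes this obstacle.

## 4. Main results

Subsection 4.1 proves the two deterministic theorems and then the complexity bound. Subsection 4.2 treats KL functions and optimality.

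### 4.1. Non-convex and non-smooth problems

**Definition 4.1.** Let $\tau>0$. Points $x_0,\dots,x_n\in\operatorname{dom}\Phi$ form a *$\tau$-path* of $\Phi$ if there are vectors $w_0,\dots,w_n$ such that, with $\Phi_k:=\Phi(x_k)$,

$$v_k:=w_{k-1}-w_k\in\hat\partial\Phi(x_k)\qquad(1\le k\le n),\tag{4.1}$$
$$\|w_b-w_a-4(x_b-x_a)\|\le2\|x_b-x_a\|+\tau\sqrt{b-a}\qquad(a<b),\tag{4.2}$$
$$\Phi_{k+1}-\Phi_k+\tfrac12\|x_{k+1}-x_k\|^2\le\tfrac12\tau^2\qquad(0\le k<n).\tag{4.3}$$

For such a path, put $\Lambda=\log_2(4n)\ge2$. The *energy* of a window is

$$E(J)=\max_{a<b\text{ in }J}\ \max\Big\{|\Phi_b-\Phi_a|,\ \frac{\|x_b-x_a\|^2}{b-a}\Big\}.$$

**Lemma 4.1.** *A phase satisfying (3.2) is a $\tau$-path of $\Phi=F+q$.*

*Proof.* The function $\phi=f+q$ has a $2$-Lipschitz gradient. Set
$$e_k=g_k-\nabla f(x_k),\qquad w_k=4x_k-\nabla\phi(x_k)+\sum_{l<k}e_l.$$
The optimality condition of (3.1) is (4.1), and (3.2) gives (4.2). With $s=x_{k+1}-x_k$, the definition of the proximal step and the smoothness of $\phi$ give
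$$h(x_{k+1})+\langle\nabla\phi(x_k)+e_k,s\rangle+2\|s\|^2\le h(x_k),$$
$$\phi(x_{k+1})\le\phi(x_k)+\langle\nabla\phi(x_k),s\rangle+\|s\|^2.$$
Adding these and using $\|e_k\|\le\tau$ proves (4.3). □

We will test (4.1) against Lipschitz vector fields. The next estimate is the borderline case of the dyadic sewing argument from rough integration [22].

**Lemma 4.2.** *Let $J=[a,b]$ be a window of a $\tau$-path, let $E\ge\max\{E(J),\tau^2\}$, and let $V:\mathbb R^d\to\mathbb R^d$ be $\ell$-Lipschitz. Then $\|w_b-w_a\|\le7\sqrt{E|J|}$, and*
$$R(a,b):=\sum_{k=a+1}^b\langle V(x_k),v_k\rangle+\langle V(x_b),w_b-w_a\rangle\le4\ell\Lambda E|J|.$$

*Proof.* The first bound follows from (4.2), and it holds on every subwindow as well. By (4.1), $R(k-1,k)=0$. For $a<m<b$,
$$R(a,b)-R(a,m)-R(m,b)=\langle V(x_b)-V(x_m),w_m-w_a\rangle\le7\ell E\sqrt{(b-m)(m-a)}\le4\ell E(b-a).$$
Bisect repeatedly. There are at most $\Lambda$ generations, and each contributes at most $4\ell E|J|$. □

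Call a vector field $U$ on $\mathbb R^m$ *$\ell$-admissible* for a function $\xi$ if $U$ is $\ell$-Lipschitz and

$$|\langle U(z),v\rangle|\le\ell\,|\xi(z)|\qquad\text{for all }z\in\operatorname{dom}\xi,\ v\in\hat\partial\xi(z).$$

Logarithmic derivative bounds of this type occur in the construction of Lipschitz stratifications [19]. We need the following uniform version for subgradients.

**Lemma 4.3.** *Let $\{\xi_a\}$ be a definable family of lower semicontinuous functions $\mathbb R^m\to(-\infty,+\infty]$. Let $\{Y_a\}$ be a definable family of subsets of $\mathbb R^m$ of dimension at most $j$, where $0\le j\le m$, partitioned as in Lemma 2.1. There are a constant $C\ge1$ and a definable family of* exceptional sets *$Y_a'$ of dimension less than $j$, nonempty if $j\ge1$, with the following properties. Let $z\in Y_a$ and $R=\operatorname{dist}(z,Y_a')>0$.*

*i. If $u$ is the velocity at $z$ of a curve in $Y_a$, then some $(C\|u\|/R)$-admissible field $U$ for $\xi_a$ has $U(z)=u$.*

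*ii. If $z'$ lies in the same piece as $z$ and $r:=\|z'-z\|\le R/C$, then some $(Cr/R)$-admissible field $U$ for $\xi_a$ satisfies $\|U(z)-(z'-z)\|\le Cr^2/R$.*

*Proof.* If $j=0$, the pieces are points and $U=0$ works. Let $j\ge1$. For $\lambda\in(0,1)$, let $X_{a,\lambda}\subset\mathbb R^m\times\mathbb R\times\mathbb R$ be the union of four disjoint closed layers:

$$\operatorname{epi}(\lambda\xi_a)\times\{0\},\qquad\mathbb R^m\times\{(0,\lambda^2)\},\qquad\overline{Y_a}\times\{(0,2\lambda^2)\},\qquad\{(0,0,3\lambda^2)\}.$$

Apply Lemma 2.2 with parameter $(a,\lambda)$. Let $Z_{a,\lambda}$ be the projection of $X^{j-1}_{a,\lambda}$ onto $\mathbb R^m$, and put
$$Z_a=\{(y,\lambda):0<\lambda<1,\ y\in Z_{a,\lambda}\},\qquad Y_a'=\{y:(y,0)\in\overline{Z_a}\}.$$
We have $\dim Z_a\le j$ and $Y_a'\times\{0\}\subset\overline{Z_a}\setminus Z_a$. Hence $\dim Y_a'<j$. The fourth layer gives $0\in Y_a'$.

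*i.* For small $\lambda$ we have $\operatorname{dist}(z,Z_{a,\lambda})\ge R/2$. The third layer is relatively open in $X_{a,\lambda}$ and has dimension at most $j$, so it lies in $X^j_{a,\lambda}$. Near $(z,0,2\lambda^2)$ it therefore coincides with the $j$-dimensional stratum, and $(u,0,0)$ is tangent to that stratum. Lemma 2.2 extends this vector to a tangent field $(U^1,U^2,U^3)$ with Lipschitz constant $\ell=\mathcal O(\|u\|/R)$, independent of $\lambda$. On the second layer, tangency forces $U^2=0$.

Let $v\in\hat\partial\xi_a(y)$ and $\hat y=(y,\lambda\xi_a(y),0)$. The vector $(\lambda v,-1,0)$ is a Fréchet normal to the first layer at $\hat y$, so it is orthogonal to the stratum through $\hat y$. Comparing $\hat y$ with $(y,0,\lambda^2)$, we get
$$\lambda|\langle U^1(\hat y),v\rangle|=|U^2(\hat y)|\le\ell\big(\lambda|\xi_a(y)|+\lambda^2\big).$$
The fields $U_\lambda(y):=U^1(y,0,\lambda^2)$ are $\ell$-Lipschitz. As $\lambda\to0$, they satisfy $U_\lambda(z)\to u$ and $U_\lambda(y)-U^1(\hat y)\to0$. By the Arzelà-Ascoli theorem, a subsequence converges locally uniformly. Dividing the last display by $\lambda$ shows that the limit is $\ell$-admissible.

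*ii.* By Lemma 2.1, join $z$ to $z'$ by an arc $c:[0,1]\to Y_a$ of constant speed $\mathcal O(r)$. If $C$ is large, the arc stays at distance at least $R/2$ from $Y_a'$. For almost every $s$, part i gives an $\mathcal O(r/R)$-admissible field $U_s$ with $U_s(c(s))=c'(s)$. Thus $\|U_s(z)-c'(s)\|=\mathcal O(r^2/R)$. The vector $z'-z=\int_0^1c'(s)\,ds$ lies in the closed convex hull of these velocities. A suitable finite convex combination of the fields $U_s$ has the required properties. □

From now on, $\mathcal F$ is a definable family of lower semicontinuous functions on $\mathbb R^d$.

**Theorem 4.1.** *There is an exponent $p$, depending only on $\mathcal F$, such that every $\tau$-path of every $\Phi\in\mathcal F$ satisfies*

$$\Phi(x_b)-\Phi(x_a)+\frac{\|x_b-x_a\|^2}{4(b-a)}\le\Lambda^p\tau^2\qquad(0\le a<b\le n).\tag{4.4}$$

*Proof.* The plan is to show that a violation of (4.4) can be moved away from any definable set, by induction on the dimension of the set. For the whole space this is absurd.

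For $\nu\in[\frac14,\frac12]$, define the *defect* of a window by
$$\omega_\nu([a,b])=\Phi_b-\Phi_a+\nu\frac{\|x_b-x_a\|^2}{b-a}.$$
By the Cauchy-Schwarz inequality, $\omega_\nu$ is subadditive under concatenation of windows. By (4.3), a single step has defect at most $\tau^2/2$. We also record an immediate consequence of the definitions. If all subwindows of $J$ have defect at most $W\ge0$, and the values $\Phi_k$, $k\in J$, lie in an interval of length $O$, then

$$E(J)\le4(W+O).\tag{4.5}$$

Say that $J$ is *$K$-far* from $Y\subset\mathbb R^d\times\mathbb R$ if
$$\frac{\|x-x_k\|^2}{|J|}+|c-\Phi_k|>KE(J)\qquad\text{for all }k\in J,\ (x,c)\in Y.$$
Subwindows inherit this property. Put $\vartheta=\frac1{4(d+2)}$ and $\nu_j=\frac14+(j+1)\vartheta$. We prove the following statement for $j=-1,\dots,d+1$.

> **Claim($j$).** For each definable family $\mathcal Y$ of subsets of $\mathbb R^{d+1}$ of dimension at most $j$, there is $p=p(\mathcal F,\mathcal Y)$ with this property. Consider a $\tau$-path of some $\Phi\in\mathcal F$, a number $K\ge\Lambda$, and a union $Y$ of at most $K$ members of $\mathcal Y$. If some window has $\omega_{1/4}\ge K^p\tau^2$, then some window that is $K$-far from $Y$ has $\omega_{\nu_j}\ge K\tau^2$.

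Claim($-1$) holds with $p=1$. Claim($d+1$), with $Y=\mathbb R^{d+1}$ and $K=\Lambda$, proves the theorem, because no window is $K$-far from the whole space.

Assume Claim($j-1$). In what follows, the constants in $\mathcal O(\cdot)$ depend only on $\mathcal F$ and $\mathcal Y$, and we write $\omega=\omega_{\nu_j}$.

*Step 1: colors.* For $\gamma>0$, put
$$S_\gamma(x,c)=(x,\gamma c),\qquad\xi_\gamma(x,y)=\Phi(x)-y/\gamma.$$
Apply Lemma 4.3 to the functions $\xi_\gamma$ and the sets $S_\gamma Y_a$, with $\Phi\in\mathcal F$, $Y_a\in\mathcal Y$ and $\gamma$ as parameters. Pull the pieces and the exceptional sets back by $S_\gamma$. The pulled-back exceptional sets form a definable family $\mathcal Y'$ of dimension at most $j-1$.

Now fix the path and $Y$. Let $\Gamma$ be the set of those $\gamma$ for which $\tau\gamma$ is an integer power of $2$ in $[\sqrt{\vartheta/n},\,2\sqrt n]$. Then $\Gamma$ has $\mathcal O(K)$ elements. The members of $\mathcal Y$ that form $Y$, together with the values $\gamma\in\Gamma$, produce $\mathcal O(K^2)$ pieces and exceptional sets. Let $Y'$ be the union of these exceptional sets.

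The *color* of a point of $Y$ is the list of these pieces that contain it. By the VC property, there are $K^{\mathcal O(1)}$ colors. Two points of the same color share a piece for every $\gamma\in\Gamma$.

Choose $A=K^{p_1}\ge K$ larger than the number of colors and the number of exceptional sets. Since $K\ge2$, taking $p_1=p_1(\mathcal F,\mathcal Y)$ large also makes $A$ larger than any prescribed constant. Put
$$M=A^6,\qquad K'=A^{14},\qquad p=14p_1\,p(\mathcal F,\mathcal Y').$$

*Step 2: a window whose defect is comparable to its energy.* By Claim($j-1$), there is a window that is $K'$-far from $Y'$ and has $\omega_{\nu_{j-1}}\ge K'\tau^2$. Among its subwindows, let $J_0=[a,b]$ maximize $\omega_{\nu_{j-1}}$. Call the maximum $W$, and put $e=\|x_b-x_a\|^2/(b-a)$.

By maximality, $\Phi_b-W\le\Phi_k\le\Phi_a+W$ on $J_0$. This interval has length $W+\nu_{j-1}e$, so (4.5) gives $E:=E(J_0)\le8W+2e$. On the other hand, $\omega(J_0)=W+\vartheta e$, and $\omega(J_0)\le\min\{\frac32E,\frac12n\tau^2\}$. Consequently,

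$$\omega(J_0)\ge\tfrac12\vartheta E,\qquad\tfrac23K'\tau^2\le E\le n\tau^2/\vartheta.\tag{4.6}$$

Call a subwindow $I\subset J_0$ *marked* if $E(I)\le E/M$ and $\omega(I)\ge K\tau^2$. It suffices to find a marked window that is $K$-far from $Y$. Suppose that there is none. For each marked window, choose a point of $Y$ that witnesses this failure, and give the window the color of that point.

*Step 3: every window $I\subset J_0$ with $\omega(I)\ge u:=E/(12M)$ contains a marked window.* We may assume that $I$ is minimal with this property. Then all its proper subwindows have defect less than $u$.

Cut $I$ into blocks. Each block ends at the first index where $\Phi$ has dropped by more than $u$ from the start of the block, or at the end of $I$. There are at most $E/u+1=12M+1$ blocks. Remove the last step of each block. On what remains of a block, $\Phi$ stays within $u$ of its initial value. By (4.5), this remainder has energy at most $12u=E/M$.

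If no remainder were marked, subadditivity would give
$$\frac E{12M}\le(12M+1)(K+1)\tau^2 .$$
By (4.6), this implies $K'=\mathcal O(M^2K)=\mathcal O(A^{13})$, which is false for large $A$.

*Step 4: a window with large defect and equally colored ends.* Start with $a_0=a$. If $[a_i,b]$ contains a marked window, choose one with the smallest left endpoint $k_i$. Let $a_{i+1}$ be the largest right endpoint of a marked window in $[k_i,b]$ of the same color.

That color does not occur in $[a_{i+1},b]$, so the process ends after at most $A$ steps. The gaps $[a_i,k_i]$ and the final remainder contain no marked window. By Step 3, their defects add up to at most $(A+1)u\le\vartheta E/4$. By (4.6) and subadditivity, one of the windows $[k_i,a_{i+1}]$, say $J=[k,l]$, satisfies

$$\omega(J)\ge\frac{\vartheta E}{4A}.\tag{4.7}$$

This window contains a marked window starting at $k$ and a marked window ending at $l$, both of the same color. Let $P,P'\in Y$ be their witnesses.

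*Step 5: testing against the secant.* Put $s=l-k$ and $\rho=\sqrt{sE}$. By (4.6), there is $\gamma\in\Gamma$ with $\rho\le\gamma E\le2\rho$. Write
$$z_m=(x_m,\gamma\Phi_m),\qquad z=S_\gamma P,\qquad z'=S_\gamma P'.$$
The two marked windows have length at most $s$ and energy at most $E/M$. Therefore
$$\|z-z_k\|+\|z'-z_l\|=\mathcal O(K\rho/\sqrt M)=\mathcal O(A^{-2}\rho),$$
and in particular $\|z'-z\|\le4\rho$. Since $J_0$ is $K'$-far from $Y'$ and $|J_0|\ge s$,
$$\operatorname{dist}(z,S_\gamma Y')\ge\big(\sqrt{K'/2}-1\big)\rho\ge\tfrac12A^7\rho .$$

The points $z$ and $z'$ share a piece. Lemma 4.3 ii thus gives a field $U$ that is $\ell$-admissible for $\xi_\gamma$, with $\ell=\mathcal O(A^{-7})$ and $\|U(z)-(z'-z)\|=\mathcal O(A^{-7}\rho)$.

Write $U(x,\gamma\Phi_k)=(V(x),\mu(x))\in\mathbb R^d\times\mathbb R$. For $m\in J$, the point $(x_m,\gamma\Phi_k)$ lies within $2\rho$ of $z$. Hence
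$$V(x_m)=x_l-x_k+\mathcal O(A^{-2}\rho),\qquad\mu(x_m)/\gamma=\Phi_l-\Phi_k+\mathcal O(A^{-2}E).$$
For $m>k$, the vector $(v_m,-1/\gamma)$ is a Fréchet subgradient of $\xi_\gamma$ at that point, where $|\xi_\gamma|=|\Phi_m-\Phi_k|\le E$. Admissibility gives
$$\langle V(x_m),v_m\rangle\ge\Phi_l-\Phi_k-\mathcal O(A^{-2}E).$$
By (4.2) and $\|w_l-w_k\|\le7\rho$,
$$\langle V(x_l),w_l-w_k\rangle\ge\|x_l-x_k\|^2-\tfrac14\tau^2s-\mathcal O(A^{-2}Es).$$
Insert the last two estimates into Lemma 4.2 and divide by $s$. Using $\Lambda\le A$ and (4.6), we obtain
$$\omega(J)\le\Phi_l-\Phi_k+\frac{\|x_l-x_k\|^2}s\le\tfrac14\tau^2+\mathcal O(A^{-2}E)+4\ell\Lambda E=\mathcal O(A^{-2}E).$$
For large $A$ this contradicts (4.7). Claim($j$) follows. □

The second theorem limits the number of values at which a noisy path can stall. These values need not be critical values of $\Phi$.

**Theorem 4.2.** *There are $C_0$ and $p$, depending only on $\mathcal F$, with the following property. For each $\Phi\in\mathcal F$, each ball $B=B(\bar x,r)$ and each $H\in(0,r^2]$, there is a set $\Sigma\subset\mathbb R$ of at most $C_0$ points such that every $\tau$-path $x_0,\dots,x_n$ of $\Phi$ in $B$ with*

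$$\Lambda^p\tau^2\le H\qquad\text{and}\qquad n\ge\Lambda^pr^2/H\tag{4.8}$$

*has an index $k$ with $\operatorname{dist}(\Phi_k,\Sigma)<H$.*

*Proof.* Apply Lemma 4.3 to $\xi_\gamma(x,y)=\Phi(x)-y/\gamma$ and the line $Y=\{\bar x\}\times\mathbb R$, with $\Phi,\bar x,\gamma$ as parameters. Let $C_1$ be the resulting constant, and fix $\gamma=4C_1r/H$. The exceptional set $Y'$ is nonempty and has bounded cardinality. Put
$$\Sigma=\{y/\gamma:(x,y)\in Y'\}.$$

Let $c\in\mathbb R$ satisfy $H_c:=\operatorname{dist}(c,\Sigma)\ge H$. Apply Lemma 4.3 i at $(\bar x,\gamma c)$ with $u=(0,\gamma)$. This gives an $\ell$-admissible field $U$ with $\ell=C_1/H_c$. Write $U(x,\gamma c)=(V(x),\mu(x))$. On $B$ we have $\|V\|\le\ell r$ and $\mu/\gamma\ge1-\ell r/\gamma\ge\frac34$. By admissibility,

$$\langle V(x),v\rangle\ge\tfrac12\qquad\text{if }x\in B,\ v\in\hat\partial\Phi(x),\ |\Phi(x)-c|\le\frac{H_c}{4C_1}.\tag{4.9}$$

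Suppose that a path satisfies (4.8) and that $H_{\Phi_k}\ge H$ for all $k$. For $k\ge1$, inequality (4.2) gives $\|v_k\|\le13r$. Then (4.9) with $c=\Phi_k$ shows that

$$H_{\Phi_k}\le26C_1r^2.\tag{4.10}$$

Put $\eta=1/(192C_1\Lambda)$ and cut $[1,n]$ into blocks. A block that starts at $a$, with $c=\Phi_a$, ends at the first index $b$ where $\Phi_b<c-\eta H_c$, or at $n$.

For large $p$, Theorem 4.1 and (4.8) bound both $\tau^2$ and all defects $\omega_{1/4}$ by $\eta H$. Hence $|\Phi_k-c|\le\eta H_c$ on $[a,b-1]$. Suppose that $s:=b-1-a\ge1$. By (4.5), this window has energy at most $E:=12\eta H_c$. Lemma 4.2 and (4.9) yield
$$\frac s2\le7\ell r\sqrt{Es}+4\ell\Lambda Es=7\ell r\sqrt{Es}+\frac s4 .$$
Thus $s=\mathcal O(r^2/H_c)$. Together with (4.10), this shows that every block has length $\mathcal O(r^2/H_c)$.

Let $c_1>c_2>\cdots$ be the initial values of the blocks. The intervals $(c_i-\eta H_{c_i},c_i]$ are disjoint, and on the $i$-th of them $H/2\le\operatorname{dist}(\cdot,\Sigma)\le2H_{c_i}$. Therefore
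$$\sum_i\frac\eta{4H_{c_i}}\le\int_{\{\operatorname{dist}(c,\Sigma)\ge H/2\}}\frac{dc}{\operatorname{dist}(c,\Sigma)^2}\le\frac{4C_0}H .$$
Summing the block lengths gives $n-1=\mathcal O(\Lambda r^2/H)$. For large $p$ this contradicts (4.8). □

**Theorem 4.3.** *Let Assumption 1.1 hold. With probability at least $1-\delta$, Algorithm 1 stops and outputs a point $x^+$ with*
$$\operatorname{dist}(0,\hat\partial F(x^+))\le\varepsilon,$$
*and its numbers of stochastic gradients and proximal steps are bounded by (1.2). The constant $C$ can be chosen uniformly when $F$ ranges over a definable family.*

*Proof.* Let $\mathcal F$ consist of all positive multiples of the objectives under consideration, plus arbitrary quadratics. This family is definable and accommodates the normalization $L=1$. Let $p$ be large enough for Theorems 4.1 and 4.2. We work on the event that (3.2) holds in all phases, so that Lemma 4.1 applies throughout.

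*Step 1: the output is $\varepsilon$-critical.* When the algorithm stops, let $\bar x_j$ be the center of the active call at level $j\ge1$, and let $\bar x_0$ be the starting point of the last step. Then $\|\bar x_{j-1}-\bar x_j\|\le r_j$ and $\|x^+-\bar x_0\|\le r_0$. Hence $\|x^+-\bar x_j\|\le2r_j$, and
$$\|\nabla q(x^+)\|\le\sum_{j\ge1}\frac{2r_j}{t_j}=2G .$$
By (4.1) and (4.2), the function $F+q$ has a Fréchet subgradient at $x^+$ of norm at most $6G+G/2$. So $F$ has one of norm at most $9G=\varepsilon$.

*Step 2: all late phases satisfy (4.8).* At a level $j\ge1$, put $H_j=D_{j-1}/16$. Since $j\le\log_2Q$, formula (3.3) gives $\Lambda\le7(\log_2Q)^2$. Since $Q\ge i$, there is $i_0=i_0(\mathcal F)$ such that $16\Lambda^p\le Q$ for all $i\ge i_0$. Call the phases with $i\ge i_0$ *late*.

By (3.3), the parameters of a late phase at level $j\ge1$ satisfy (4.8) with $r=r_j$ and $H=H_j$. By Theorem 4.1, its regularized objective rises by at most $H_j$ between any two of its iterates. This remains true if the phase is interrupted.

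*Step 3: a call that returns has made progress.* Suppose that Level$(j,x,q)$ contains only late phases and returns $x'$. We claim that

$$(F+q)(x')\le(F+q)(x)-D_j/4.\tag{4.11}$$

For $j=0$, inequality (4.3) gives a decrease of at least $G^2/2-G^2/8\ge D_0/4$.

Let $j\ge1$ and $\Phi=F+\tilde q$. Each phase at level $j$ raises $\Phi$ by at most $H_j$. By induction, each call to level $j-1$ lowers $\Phi$ by at least $4H_j$. Every phase except possibly the last is followed by such a call, so $\Phi(x')\le\Phi(x)+H_j$. The new anchor vanishes at $x$ and exceeds $r_j^2/(2t_j)=D_j/2$ at $x'$. This proves (4.11).

*Step 4: every call has boundedly many rounds.* Fix a call at level $j\ge1$. Let $\Sigma$ be given by Theorem 4.2 for $\Phi=F+\tilde q$, the ball $B$, and $H=H_j$. These data do not change during the call.

Fewer than $i_0$ rounds begin with a phase that is not late, and at most one round has an interrupted phase. Each of the remaining rounds, which are consecutive, contains an iterate with $\operatorname{dist}(\Phi,\Sigma)<H_j$. Select one such iterate in the level-$j$ phase of each of these rounds.

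By Steps 2 and 3, the value of $\Phi$ drops by at least $4H_j-2H_j=2H_j$ from one selected iterate to the next. So no point of $\Sigma$ can serve twice. The call therefore has at most $R:=i_0+C_0+1$ rounds. By induction on $j$, every call at level $j$ either returns or stops the algorithm within $(2R)^j$ phases.

*Step 5: counting samples.* Let $j_*$ be the least integer $j\ge i_0$ with $D_j/4>\Delta$. Then $j_*\le\sqrt{\log_2T}+\mathcal O(1)$. Each top-level call runs at least one phase, so the $j_*$-th of them contains only late phases. By (4.11), it cannot return. Hence the algorithm stops during that call or earlier, after $e^{\mathcal O(j_*)}$ phases in total.

In every phase we have $Q\le e^{\mathcal O(j_*)}$. By (3.3) and Remark 3.1 ii,
$$n\le Te^{\mathcal O(j_*)},\qquad\frac n{\tau^2}\le\frac{e^{\mathcal O(j_*)}}{\varepsilon^2},\qquad\log\frac{4n}{\delta'}=\mathcal O\Big(j_*^2\log\frac2\delta\Big).$$
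These bounds also hold at level $0$. Summing the cost in Lemma 3.1 over all phases gives (1.2). Each proximal step uses at least one sample, so the same bound holds for the number of steps. □

**Corollary 4.1.** *Let (A.1)–(A.3) hold, and let the epigraph of $F$ be described by at most $s$ polynomials of degree at most $s$. For every $\kappa>0$ and $\varepsilon^2\le L\Delta$, Algorithm 1 finds an $\varepsilon$-critical point with probability at least $1-\delta$ using at most*
$$C(d,s,\kappa)\,\frac{L\Delta+\sigma^2}{\varepsilon^2}\Big(\frac{L\Delta}{\varepsilon^2}\Big)^\kappa\log\frac2\delta$$
*stochastic gradients.*

*Proof.* Taking the coefficients as parameters, these objectives lie in one semialgebraic family of lower semicontinuous functions. Moreover, $e^{C\sqrt{\log T}}\le e^{C^2/(4\kappa)}T^\kappa$. □

For example, an average of $N$ polynomial losses of fixed degree is again a polynomial of that degree. In this case the constant depends neither on $N$ nor on the data.

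### 4.2. KL functions

As in [1], we use the desingularizing function $\varphi(t)=\frac c\theta t^\theta$. The global KL inequality with exponent $\theta\in(0,1)$ reads

$$(F(x)-\inf F)^{1-\theta}\le c\operatorname{dist}(0,\partial F(x))\qquad(x\in\operatorname{dom}F).\tag{4.12}$$

**Corollary 4.2.** *Let Assumption 1.1 and (4.12) hold. With probability at least $1-\delta$, the output of Algorithm 1 satisfies $F(x^+)-\inf F\le(c\varepsilon)^{1/(1-\theta)}$. For a fixed problem and fixed $\delta$, an objective gap $\bar\varepsilon\to0$ is therefore reached with*
$$\bar\varepsilon^{-2(1-\theta)}\exp\Big(\mathcal O\big(\sqrt{\log(1/\bar\varepsilon)}\big)\Big)$$
*stochastic gradients.*

*Proof.* Combine Theorem 4.3 with (4.12), and put $\bar\varepsilon=(c\varepsilon)^{1/(1-\theta)}$. □

The algorithm achieves this relation between cost and gap without knowing $c$ or $\theta$. A standard two-point argument shows that neither exponent can be improved.

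**Proposition 4.1.** *Consider an algorithm that uses at most $m$ stochastic gradients and succeeds with probability at least $3/4$ on all one-dimensional problems satisfying (A.3) in which $f$ is linear and $h$ is the indicator of a compact interval.*

*i. If success means finding an $\varepsilon$-critical point, and $\varepsilon\le\sigma/4$, then $m\ge\sigma^2/(24\varepsilon^2)$. This holds under any prescribed positive bound on $\Delta$.*

*ii. If success means reaching gap $\bar\varepsilon$ on those problems that satisfy (4.12), and $(3\bar\varepsilon)^{1-\theta}\le c\sigma/2$, then $m\ge\frac16c^2\sigma^2(3\bar\varepsilon)^{-2(1-\theta)}$.*

*Proof.* Let $h$ be the indicator of $[-a,a]$, and let $f_\pm(x)=\pm\mu x$ with $0<\mu\le\sigma/2$. Let the stochastic gradient take values in $\{-\sigma,\sigma\}$ with mean $\pm\mu$. The relative entropy of the two laws is at most $3\mu^2/\sigma^2$. By Pinsker's inequality, identifying the sign with probability $3/4$ requires $m\ge\sigma^2/(6\mu^2)$.

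For part i, take $\mu=2\varepsilon$. The only $\varepsilon$-critical point of $f_\pm+h$ is $\mp a$. The initial gap is at most $2\mu a$, which is as small as we wish.

For part ii, take $\mu=(3\bar\varepsilon)^{1-\theta}/c$ and $2\mu a=3\bar\varepsilon$. Then (4.12) holds for both problems, and their sets of $\bar\varepsilon$-solutions are disjoint. □

## 5. Conclusions

On tame composite problems, finding an $\varepsilon$-critical point has the same sample complexity exponent as estimating one gradient to accuracy $\varepsilon$. Convexity, mean-square smoothness and a favorable KL exponent are all unnecessary for this. Two facts make it possible: gradient errors do not accumulate in the objective value, and an anchored run can stall near only boundedly many values.

The result has three limitations. First, the constant $C$ comes from stratification theorems, is not explicit, and may grow quickly with the dimension. The theorem therefore does not conflict with the high-dimensional lower bounds of [7], and we make no claim about practical performance. Second, losses built from the exponential function are covered only on bounded domains, because Lemma 2.2 requires polynomial boundedness. Third, we do not know whether the factor $e^{C\sqrt{\log T}}$ can be made polylogarithmic, or whether the anchors can be omitted.

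## References

[1] M. Zhang, S. Li, Convergence analysis of a proximal stochastic gradient algorithm with adaptive sampling for non-convex and non-smooth composite optimization problems, J. Nonlinear Var. Anal. 9 (2025), 569–598.

[2] R.H. Byrd, G.M. Chin, J. Nocedal, Y. Wu, Sample size selection in optimization methods for machine learning, Math. Program. 134 (2012), 127–155.

[3] R. Bollapragada, R.H. Byrd, J. Nocedal, Adaptive sampling strategies for stochastic optimization, SIAM J. Optim. 28 (2018), 3312–3343.

[4] Y. Xie, R. Bollapragada, R.H. Byrd, J. Nocedal, Constrained and composite optimization via adaptive sampling methods, IMA J. Numer. Anal. 44 (2024), 680–709.

[5] B. Jastrzębski, A stochastic gradient method with self-piloted sample sizes, 2026, arXiv:2612.28818.

[6] Y. Xu, R. Jin, T. Yang, Non-asymptotic analysis of stochastic methods for non-smooth non-convex regularized problems, NeurIPS 32 (2019).

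[7] Y. Arjevani, Y. Carmon, J.C. Duchi, D.J. Foster, N. Srebro, B. Woodworth, Lower bounds for non-convex stochastic optimization, Math. Program. 199 (2023), 165–214.

[8] I. Fatkhullin, J. Etesami, N. He, N. Kiyavash, Sharp analysis of stochastic optimization under global Kurdyka-Łojasiewicz inequality, NeurIPS 35 (2022).

[9] S. Masiha, N. Kiyavash, P. Thiran, Sharp first-order lower bounds under α-Polyak-Łojasiewicz conditions, 2026, arXiv:2606.28278.

[10] Z. Allen-Zhu, How to make the gradients small stochastically: Even faster convex and nonconvex SGD, NeurIPS 31 (2018).

[11] D.J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth, The complexity of making the gradient small in stochastic convex optimization, COLT, 2019.

[12] A. Fazla, E.C. Kaya, A. Upadhyay, A. Hashemi, Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance, 2026, arXiv:2604.16620.

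[13] L. Lai, M. Song, On the diameter of subgradient sequences in o-minimal structures, 2025, arXiv:2511.06868.

[14] E. Chzhen, S. Schechtman, On convergence rates of subgradient descent on semialgebraic functions, 2026, arXiv:2604.17060.

[15] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

[16] K. Kurdyka, A. Parusiński, Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture, Adv. Stud. Pure Math. 43 (2006), 137–177.

[17] I. Halupczok, Y. Yin, Lipschitz stratifications in power-bounded o-minimal fields, J. Eur. Math. Soc. 20 (2018), 2717–2767. Numbering as in arXiv:1509.02376.

[18] A. Parusiński, Lipschitz properties of semi-analytic sets, Ann. Inst. Fourier 38 (1988), no. 4, 189–213.

[19] A. Parusiński, Lipschitz stratification of subanalytic sets, Ann. Sci. École Norm. Sup. 27 (1994), 661–696.

[20] A.S. Nemirovski, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

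[21] I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, Ann. Probab. 22 (1994), 1679–1706.

[22] D. Feyel, A. de La Pradelle, Curvilinear integrals along enriched paths, Electron. J. Probab. 11 (2006), 860–892.

## 6. Appendix

### 6.1. Proof of Lemma 2.2

Split the parameter set according to $\dim X_a$, and apply [17, Theorem 1.3.5]. We obtain definable filtrations satisfying part i. We omit the parameter from now on. The isolated point ensures that $X^0\ne\emptyset$.

Let $P_z$ be the orthogonal projection onto the tangent space of the stratum at $z$. Fix $z_0\in X^{e_0}\setminus X^{e_0-1}$ with $e_0\ge1$, and write $\rho_i=\operatorname{dist}(z_0,X^i)$. Let $e_1>\dots>e_m=0$ be the indices $i<e_0$ with $\rho_{i-1}\ge8\rho_i$. Let $z_s$ be a point of $X^{e_s}$ nearest to $z_0$.

The cited theorem, with $c=2$ in [17, Definition 1.3.3(1)], gives one constant $C$ for the whole family such that

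$$\|(I-P_{z_0})P_{z_1}\cdots P_{z_s}\|\le C\|z_0-z_1\|/\rho_{e_s-1}\qquad(1\le s<m),\tag{6.1}$$
$$\|(P_{z_0}-P_y)P_{z_1}\cdots P_{z_s}\|\le C\|z_0-y\|/\rho_{e_s-1}\qquad(0\le s<m),\tag{6.2}$$

whenever $y\in X^{e_0}$ and $\|y-z_0\|\le\rho_{e_0-1}/4$. By the choice of indices, $\|z_s-z_{s+1}\|\le2\cdot8^n\rho_{e_s-1}$.

Let $Z$ be an $\ell$-Lipschitz field on $\mathbb R^n$ that is tangent to the strata in $X^{e_0-1}$. In particular, $Z$ vanishes on $X^0$. Then
$$Z(z_0)=\sum_{s=0}^{m-1}P_{z_1}\cdots P_{z_s}\big(Z(z_s)-Z(z_{s+1})\big).$$
Hence (6.1) and (6.2) give
$$\|(I-P_{z_0})Z(z_0)\|=\mathcal O(\ell\rho_{e_0-1}),\qquad\|(P_{z_0}-P_y)Z(z_0)\|=\mathcal O(\ell\|z_0-y\|).$$

It follows that $z\mapsto P_zZ(z)$ is $\mathcal O(\ell)$-Lipschitz on $X^{e_0}$. Indeed, if $\|y-z_0\|\le\rho_{e_0-1}/4$, use the second estimate. Otherwise both points lie within $5\|y-z_0\|$ of $X^{e_0-1}$, and the first estimate applies at each of them. Extend the new field to $\mathbb R^n$ by Kirszbraun's theorem.

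For part ii, start from
$$Z(y)=\max\Big\{0,\ 1-\frac{\|y-z\|}{\operatorname{dist}(z,X^{j-1})}\Big\}\,u,$$
which vanishes on $X^{j-1}$. Perform the preceding operation for $e_0=j,\dots,n$. The value at $z$ never changes, and all constants are independent of the parameter. □

### 6.2. Proof of Lemma 3.1

If a phase is interrupted, we imagine that sampling continues at its last point. In the same way, we may increase $n$ to a power of two, which at most doubles it.

*Bounded noise.* Take the average of $b$ samples at each step. By Pinelis' inequality for martingales in a Hilbert space [21], each window violates (3.2) with probability at most $2\exp(-b\tau^2/(2\sigma^2))$. A union bound over at most $n^2$ windows proves the assertion.

*Bounded variance: construction.* Put
$$b=1+\lfloor(400\sigma/\tau)^2\rfloor,\qquad m=\lceil\log_2(2n/\delta')\rceil,\qquad v=\sigma^2/b.$$
We may assume $\sigma>0$. At step $k$, draw $m$ independent mini-batch averages $g^1_k,\dots,g^m_k$, each of size $b$.

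A dyadic block is a set $I=\{a2^l,\dots,(a+1)2^l-1\}\subset\{0,\dots,n-1\}$. For such a block, put
$$S_I^s=\sum_{k\in I}g_k^s,\qquad S_I=\sum_{k\in I}\nabla f(x_k).$$
Following the median device of [20], let $\hat S_I$ be that point among $S^1_I,\dots,S_I^m$ about which the smallest ball contains more than half of these points. If $I$ has halves $I'$ and $I''$, put $C_I=\hat S_I-\hat S_{I'}-\hat S_{I''}$. Let $I_l(k)$ be the block of size $2^l$ that contains $k$, and define

$$g_k=\hat S_{\{k\}}+\sum_{l\ge1:\ 2^l\le k}2^{-l}C_{I_l(k-2^l)}.\tag{6.3}$$

Thus the correction from each block is spread over the next block of the same size. Formula (6.3) uses only samples already drawn, and it needs $\mathcal O(m\log(2n))$ stored vectors.

*Accuracy of the medians.* Fix a block $I$ of size $2^l$. For each $s$, consider
$$Z^s_k=\Big\|\sum_{i\in I,\ i<k}\big(g_i^s-\nabla f(x_i)\big)\Big\|^2+v\,\#\{i\in I:i\ge k\}+2^lv .$$
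These are nonnegative supermartingales, and their next values are conditionally independent given the past. Their product is therefore a supermartingale, with initial value $(2\cdot2^lv)^m$.

If at least half of the indices $s$ satisfy $\|S^s_I-S_I\|^2>15\cdot2^lv$, the final product is at least $(4\cdot2^lv)^m$. This has probability at most $2^{-m}$. Otherwise, since two majorities intersect,

$$\|\hat S_I-S_I\|\le3\sqrt{15\cdot2^lv}\le\beta2^{l/2},\qquad\beta:=12\sqrt v .\tag{6.4}$$

There are fewer than $2n$ blocks. So (6.4) holds for all of them with probability at least $1-\delta'$.

*Verification of (3.2).* For $I=I_l(k)$, put
$$\varphi_l(k)=2^{-l}(\hat S_I-S_I),\qquad\psi_l(k)=2^{-l}C_I,$$
and let $\psi_l$ vanish at negative arguments. Then
$$g_k-\nabla f(x_k)=\varphi_0(k)+\sum_{l\ge1}\psi_l(k-2^l),\qquad\|\varphi_l\|\le\beta2^{-l/2},\qquad\|\psi_l\|\le\tfrac52\beta2^{-l/2}.$$
The function $\psi_l-\varphi_l+\varphi_{l-1}$ takes opposite values, of norm at most $\beta2^{-(l-1)/2}$, on the two halves of each block of size $2^l$. Its sum over any interval therefore has norm at most $\frac32\beta2^{l/2}$. Removing the shift from $\psi_l(k-2^l)$ changes such a sum by at most $5\beta2^{l/2}$.

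Sum the errors over an interval of $t$ steps, and let $l_0=\lfloor\log_2t\rfloor$. For $l\le l_0$, replace $\psi_l(k-2^l)$ by $\varphi_l(k)-\varphi_{l-1}(k)$. These terms telescope with $\varphi_0$ to $\varphi_{l_0}$. The total error thus has norm at most
$$t\beta2^{-l_0/2}+\tfrac{13}2\beta\sum_{l=1}^{l_0}2^{l/2}+\tfrac52t\beta\sum_{l>l_0}2^{-l/2}\le33\beta\sqrt t\le400\sqrt{vt}\le\tau\sqrt t .$$
This is (3.2), and each step uses $mb$ samples. □
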